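\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\op}[1]{\lVert#1\rVert_{\mathrm{op}}}
\newcommand{\wt}{\widetilde}
\newcommand{\heat}{\mathsf H}
\newcommand{\gen}{\mathcal L}
\newcommand{\Dir}{\mathcal D}
\newcommand{\En}{\mathcal E}
\newcommand{\nn}{\mathsf n}
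\newcommand{\NN}{\mathsf N}
\newcommand{\inv}{\widehat\pi_{\lambda,h}}
\newcommand{\out}{\check\pi_{\lambda,h}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks[1]

\title{Near-Linear Accuracy Bounds for Moreau--Yosida\\ Langevin Sampling under Hard Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the Moreau--Yosida unadjusted Langevin algorithm (MYULA) can keep its near-linear accuracy complexity when the nonsmooth term takes the value $+\infty$.
Let $\pi\propto e^{-f-g}$ with $f$ smooth and $m$-strongly convex. The convex function $g$ is assumed Lipschitz only on its domain, which may be $\R^d$, a box, an orthant, a convex body with $C^3$ boundary, or a product of such sets.
We run MYULA at a critical step size $h$, about twice the smoothing parameter, and omit the noise in the last step. The stationary bias in $W_2$ is then $\wt O(h)$, although the smoothed target can be at distance of order $\sqrt h$ from $\pi$.
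Hence $\wt O(\varepsilon^{-1})$ iterations give accuracy $\varepsilon$ in $\sqrt m\,W_2$, with explicit polynomial dependence on all parameters. Without constraints, the bound contains and sharpens the complexity theorem of Xin and Zhang.
A truncated Gaussian shows that the exponent is sharp and that both choices matter: the customary step sizes need $\Omega(\varepsilon^{-2})$ iterations, and if the last noise is kept, the best exponent is $4/3$.
\end{abstract}
\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Consider drawing a sample from
\[
 \pi(\mathrm dx)\propto e^{-f(x)-g(x)}\dd x,\qquad x\in\R^d,
\]
where $mI\preceq\nabla^2f\preceq L_fI$ and $g$ is closed and convex. With $g_\lambda$ the Moreau envelope of $g$, the Moreau--Yosida unadjusted Langevin algorithm (MYULA) of \citet{DMP} iterates
\begin{equation}\label{eq:myula}
 \widehat X_{n+1}=T(\widehat X_n)+\sqrt{2h}\,\xi_{n+1},\qquad
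 T(x):=x-h\nabla(f+g_\lambda)(x),
\end{equation}
with independent standard Gaussian vectors $\xi_n$. Applying $T$ costs one gradient of $f$ and one proximal step for $g$.
\citet{XZ} proved that $\wt O(\varepsilon^{-1})$ iterations give accuracy $\varepsilon$ in $\sqrt m\,W_2$ when $g$ is globally Lipschitz. That hypothesis excludes hard constraints, which are one of the standard uses of the algorithm \citep{Brosse}.

The obstacle is the smoothing. For Lipschitz $g$, the law $\pi_\lambda\propto e^{-f-g_\lambda}$ is within $O(\lambda)$ of $\pi$. A constraint makes $\pi_\lambda$ leak mass of order $\sqrt\lambda$ across the boundary. Since stability asks for $h\lesssim\lambda$, an argument that passes through $\pi_\lambda$ cannot give fewer than $\varepsilon^{-2}$ iterations. To do better, the discretization error has to cancel the smoothing error.

\subsection{Contribution}

We prove that this cancellation occurs at the step size
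\begin{equation}\label{eq:critical}
 h=\frac2{m+L_\lambda},\quad L_\lambda:=L_f+\frac1\lambda,
 \qquad\text{that is,}\qquad \lambda=\frac h{2-h(m+L_f)}.
\end{equation}
This is the classical optimal step of gradient descent for $f+g_\lambda$. We call it \emph{critical}.
Suppose that $g$ is $G$-Lipschitz on its domain $K=\R^{d_0}\times K_1\times\dots\times K_k$, where the boundary of $K_j\subset\R^{d_j}$ is smooth at scale $r_j$ (Definition~\ref{def:K}). Put
\begin{equation}\label{eq:parameters}
 R:=G+\sqrt{md+L_f}+\norm{\nabla f}_{L^2(\pi)},\qquad
 B:=\sqrt k\,R+\sum_{j=1}^k\frac{d_j}{r_j},\qquad
 \Theta:=\frac{R^2}m+\frac{B^3}{m^{3/2}}.
\end{equation}
Theorem~\ref{thm:bias} shows that, at the critical step, $T(\widehat X_n)$ has stationary bias $\wt O(mh\Theta)$ relative to $\pi$ itself. By Theorem~\ref{thm:complexity}, the output $T(\widehat X_N)$ has accuracy $\varepsilon$ after
\[
 N=\wt O\left[\frac1\varepsilon\left(\frac{R^2}m+\frac{B^3}{m^{3/2}}\right)\right]
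\]
iterations. The Markov chain is unchanged; returning $T(\widehat X_N)$ only means taking the last step without noise. Lasso and total-variation posteriors with positivity, box or ball constraints are covered, provided $f$ is strongly convex.

The setting of \citet{XZ} is the case $k=0$, in which $B=0$. With $\tau_f:=\sup\tr\nabla^2f$ and $R_0:=G+\sqrt{\tau_f}$, their bound is
\begin{equation}\label{eq:XZ}
 \wt O\left[\frac{L_f\tau_f}{m^2}+\frac{L_fR_0}{m^{3/2}}
 +\frac{R_0^2}{m\varepsilon}+\frac{G^3R_0}{m^2\varepsilon}\right].
\end{equation}
In that case ours keeps only the third term, and it holds for $\widehat X_N$ as well.

Theorem~\ref{thm:lower} gives matching lower bounds in $\varepsilon$ over all steps $h\le2/(m+L_\lambda)$. With a constraint, the best exponent is $1$ for $T(\widehat X_N)$ and $4/3$ for $\widehat X_N$. In the customary range $hL_\lambda\le1$, both outputs need $\Omega(\varepsilon^{-2})$ iterations.
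We do not treat general polytopes, and we do not claim that the dependence on the dimension is optimal.

\paragraph{Proof strategy.}
At the critical step, $T$ is the mirror reflection in $\partial K$ up to a drift of size $h$. We therefore compare the chain with the reflected Langevin diffusion in $K$ and never use $\pi_\lambda$.
The target, smoothed by one Gaussian increment, serves as an approximate invariant law. Its one-step residual is $O(h^2)$ against reflected solutions of the Neumann problem (Section~\ref{sec:residual}). Kinks of $g$ may meet the boundary, so third derivatives of these solutions are not controlled. We control their normal derivatives by Kato's inequality instead (Section~\ref{sec:estimates}).
A first duality argument bounds the density error by $h^{3/4}$ in $L^2$. A second one, in the manner of Aubin and Nitsche, gains the missing factor $h^{1/4}$ in $W_2$ (Section~\ref{sec:transport}). Contraction then carries the estimate to stationarity (Section~\ref{sec:bias-proof}).

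\subsection{Related Work}

\paragraph{MYULA with a Lipschitz penalty.}
Xin and Zhang obtained the complexity $\wt O(\varepsilon^{-2})$ for structured penalties \citep{XZtrace}, and then $\wt O(\varepsilon^{-4/3})$ \citep{XZcorrector} and $\wt O(\varepsilon^{-1})$ \citep{XZ} for all convex Lipschitz ones. The last paper is the closest to this one. We take two ideas from it: the curvature of the penalty should enter only through averages and the weighted term of Bochner's inequality, and a residual tested against solutions of the dual equation controls $W_2$ through a negative Sobolev norm.
For smooth targets, \citet{PW} prove the bias bound $6hL\sqrt d$ in $\sqrt m\,W_2$, where $L$ is the smoothness constant. When $g=0$, this has a better dependence on $d$ than our bound.

\paragraph{MYULA with constraints.}
\citet{Brosse} proved $\wt O(d^5\varepsilon^{-6})$ complexity in total variation and $W_1$. \citet{YZY} improved the accuracy dependence to $\wt O(\varepsilon^{-4})$ in $W_1$ and obtained $\wt O(\varepsilon^{-6+4/d})$ in $W_2$. Both papers allow any convex body, and both estimate smoothing and discretization separately. Inserting the bound of \citet{PW} in such an argument gives $\varepsilon^{-3}$ at best. Projected Langevin algorithms are analyzed in \citep{BEL,Lehec}.

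\paragraph{Mirror schemes for reflected diffusions.}
It is known that mirror reflection can be more accurate than projection. \citet{BGT} proved weak order one for the symmetrized Euler scheme, and \citet{LST} proved order one for ergodic averages of a related random walk. These results require smooth boundaries, coefficients and test functions. The reflection mechanism is theirs. Our contribution is to locate it in MYULA and to prove order one in $W_2$, for a discontinuous drift and with explicit constants.

\paragraph{High-accuracy samplers.}
Methods built on a restricted Gaussian sampling step reach polylogarithmic dependence on $\varepsilon^{-1}$ for composite or constrained targets \citep{FYC,LiuChewi,DangLiang}. They use other transitions and oracles. Our upper and lower bounds concern the chain \eqref{eq:myula}.

\section{Preliminaries}

We write $|\cdot|$ for Euclidean and Frobenius norms, $\op{\cdot}$ for operator norms, and $\mu(w):=\int w\dd\mu$. Measures are identified with their densities, $F_\#\mu$ is a pushforward, and $W_2$ is the quadratic Wasserstein distance on the set $\mathcal P_2(\R^d)$ of laws with a second moment. The letter $\xi$ stands for an independent standard Gaussian vector. The positive constants $c$ and $C$ are universal, and $\wt O$ hides only logarithms.

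\subsection{Moreau envelopes and Gaussian smoothing}

For closed proper convex $g$, the envelope $g_\lambda(x):=\min_y\{g(y)+|x-y|^2/(2\lambda)\}$ is convex, and its gradient $(I-\prox_{\lambda g})/\lambda$ is $\lambda^{-1}$-Lipschitz. If $g$ is $G$-Lipschitz on $\R^d$, then so is $g_\lambda$, and $0\le g-g_\lambda\le\lambda G^2/2$.

Let $\heat_t\varphi(y):=\E\varphi(y+\sqrt{2t}\,\xi)$. For $0<t\le1$ and $|a|\le3$,
\begin{align}
 |\nabla\heat_t\varphi(y)|^2&\le(2t)^{-1}\Var\varphi(y+\sqrt{2t}\,\xi),\label{eq:G1}\\
 |\heat_t\varphi(y-ta)-\heat_t\varphi(y)|^2&\le Ct\,\heat_t(\varphi^2)(y),\label{eq:G2}\\
 |\heat_t\varphi(y-ta)-\heat_t\varphi(y)+ta\cdot\nabla\heat_t\varphi(y)|^2&\le Ct^2\,\heat_t(\varphi^2)(y).\label{eq:G3}
\end{align}
These follow from Cauchy--Schwarz, because the gradient inserts the factor $\xi/\sqrt{2t}$ in the expectation and the shift inserts $\exp(-\sqrt{t/2}\,a\cdot\xi-t|a|^2/4)$. In particular,
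\begin{equation}\label{eq:G4}
 |\heat_t\varphi(y-ta)|^2\le C\,\heat_t(\varphi^2)(y).
\end{equation}

\subsection{Admissible domains and the folding map}

\begin{definition}\label{def:K}
A set $K=\R^{d_0}\times K_1\times\dots\times K_k\subset\R^d$, with $k,d_0\ge0$, is \emph{admissible} if each $K_j\subsetneq\R^{d_j}$ is closed and convex with nonempty interior, and its signed distance $s_j$, negative inside, is $C^3$ on $\{s_j>-r_j\}$ for some $r_j>0$ and satisfies there
\[
 \op{\nabla^2s_j}\le r_j^{-1},\qquad\op{\nabla^3s_j}\le r_j^{-2}.
\]
\end{definition}

Every compact convex body with $C^3$ boundary is an allowed factor. One can take $r_j$ to be a third of the radius for a ball, half the length for an interval, and arbitrarily large for a half-space.

A subscript $j$ on a vector or a derivative refers to the $j$th block of coordinates. Objects defined on $\R^{d_j}$ are also viewed on $\R^d$. Let $\Pi$ be the projection onto $K$, let $\delta(x):=|x-\Pi x|$, and let $\partial_jK:=K\cap\{s_j=0\}$. Then $\delta^2=\sum_j(s_j^+)^2$. Each $s_j$ is convex. On $\{s_j>-r_j\}$, the unit normal $\nn_j:=\nabla s_j$ is constant along normal lines.
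Fix a smooth $\omega\colon\R\to[0,1]$ equal to $0$ below $-3/4$ and to $1$ above $-1/2$, and set $\NN_j:=\omega(s_j/r_j)\nn_j$. This is a $C^2$ gradient field with $\op{D\NN_j}\le C/r_j$ and $\op{D^2\NN_j}\le C/r_j^2$. It is tangent to $\partial_iK$ for $i\ne j$.

The reflection $2\Pi-I$ may send distant points outside $K$, so we modify it far from the boundary. In block $j$, write $s,\nn,r$ for $s_j,\nn_j,r_j$, and define
\[
 \vartheta(\sigma):=\int_0^\sigma\min\{1,e^{1-4u/r}\}\dd u,\qquad
 F_j(x):=\begin{cases}x,&s\le0,\\ x-(s+\vartheta(s))\nn,&s>0.\end{cases}
\]
Thus $F_j$ is the mirror reflection when $0<s\le r/4$, and it maps $\{s>0\}$ bijectively onto $\{-r/2<s<0\}$ along normal lines. On $\{s>0\}$,
\[
 DF_j=I-(1+\vartheta')\nn\nn^\top-(s+\vartheta)\nabla^2s.
\]
This symmetric matrix has eigenvalue $-\vartheta'$ in the direction $\nn$. Its other eigenvalues are $(1-\vartheta\kappa)/(1+s\kappa)\in[e^{-3s/r},1]$, where $\kappa\in[0,1/r]$ runs over the principal curvatures at the nearest boundary point. With one more differentiation, we obtain on $\{s>0\}$
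\begin{equation}\label{eq:fold}
 \begin{gathered}
 \op{DF_j}\le1,\qquad\op{DF_j^{-1}}\le e^{4s/r},\\
 \op{DF_j-(I-2\nn\nn^\top)}\le\frac{4s}r,\qquad
 \op{D^2F_j}\le\frac Cr\Bigl(1+\frac sr\Bigr).
 \end{gathered}
\end{equation}
The Jacobian is $J_j:=|\det DF_j|=\vartheta'\det(I-(s+\vartheta)\nabla^2s)\ge e^{-4d_js/r}$. Differentiating its logarithm gives, for every vector $y$,
\begin{equation}\label{eq:jacobian}
 |\nabla\log J_j\cdot y|\le C\frac{d_j}re^{3s/r}\Bigl(|\nn\cdot y|+\frac sr|y|\Bigr).
\end{equation}
The \emph{folding map} $F:=(I,F_1,\dots,F_k)\colon\R^d\to K$ is $1$-Lipschitz, and $|F-\Pi|\le\delta$. For a function $w$ on $K$, we write $\wt w:=w\circ F$.

\subsection{The Neumann semigroup and transport}

Let $K$ be admissible, let $U\in C^{1,1}(\R^d)$ be convex and Lipschitz, and let $\nu\propto e^{-U}1_K$ be a probability density. We write $\norm\cdot_p$ for the norm of $L^p(\nu)$. The space $H^1(\nu)$ consists of the functions in $L^2(\nu)$ whose weak gradient in the interior of $K$ is in $L^2(\nu)$. On it we have the form $\Dir(w,w'):=\nu(\nabla w\cdot\nabla w')$, with self-adjoint generator $\gen\le0$ and semigroup $P_t=e^{t\gen}$. By the spectral theorem,
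\begin{equation}\label{eq:spectral}
 \norm{\nabla P_tw}_2\le\min\{\norm{\nabla w}_2,\,t^{-1/2}\norm w_2\},\qquad
 \norm{\gen P_tw}_2\le t^{-1/2}\norm{\nabla w}_2.
\end{equation}

\begin{lemma}[Neumann regularity]\label{lem:neumann}
Every $\psi\in D(\gen)$ satisfies
\begin{equation}\label{eq:bochner}
 \norm{\nabla^2\psi}_2^2+\nu(\nabla\psi\cdot\nabla^2U\,\nabla\psi)\le\norm{\gen\psi}_2^2,
\end{equation}
as well as $\gen\psi=\Delta\psi-\nabla U\cdot\nabla\psi$ in $K$ and $\nn_j\cdot\nabla\psi=0$ on each $\partial_jK$. Moreover, $\norm{\nabla P_tU}_\infty\le\norm{\nabla U}_\infty$.
\end{lemma}

Results of this type are classical for convex domains \citep{DL}. Appendix~\ref{app:neumann} contains a proof that allows corners.

If $\nu$ is any log-concave probability density and $\mu$ is a probability density with $\mu/\nu\in L^2(\nu)$, then \citet[Theorem~1]{Peyre} gives
\begin{equation}\label{eq:peyre}
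 W_2(\mu,\nu)\le2\sup\{|\mu(\phi)-\nu(\phi)|:\ \phi\in H^1(\nu),\ \nu(|\nabla\phi|^2)\le1\}.
\end{equation}

\section{MYULA at the Critical Step Size}

This section lists the hypotheses, records the contraction property, and states the three theorems.

\subsection{Problem formulation and assumptions}

\begin{assumption}[Smooth component]\label{ass:f}
We have $f\in C^2(\R^d)$ and $mI\preceq\nabla^2f\preceq L_fI$, with $m>0$.
\end{assumption}

\begin{assumption}[Nonsmooth component]\label{ass:g}
There are an admissible set $K$ and a convex $G$-Lipschitz function $g^0\colon\R^d\to\R$, with $G\ge0$, such that $g=g^0$ on $K$ and $g=+\infty$ elsewhere.
\end{assumption}

A convex function that is $G$-Lipschitz on $K$ always has such an extension $g^0$. The algorithm uses only $\prox_{\lambda g}$. Let $\mu_n$ be the law of $\widehat X_n$ in \eqref{eq:myula}, with $\mu_0\in\mathcal P_2(\R^d)$.

\begin{proposition}[Invariant laws]\label{prop:invariant}
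If $h\le2/(m+L_\lambda)$, then $T$ is $(1-mh)$-Lipschitz. The kernels of the chains $\widehat X_n$ and $T(\widehat X_n)$ both contract $W_2$ by the factor $1-mh$. Their invariant laws in $\mathcal P_2(\R^d)$, denoted by $\inv$ and $\out$, are unique and satisfy $\out=T_\#\inv$ and $\inv=\heat_h\out$.
\end{proposition}
\begin{proof}
The weak derivative of $T$ is symmetric, with spectrum in $[1-hL_\lambda,1-mh]$, and $hL_\lambda-1\le1-mh$. Couple two copies of either chain through the same noise and apply Banach's fixed-point theorem.
\end{proof}

\subsection{Main results}

Recall $R$, $B$ and $\Theta$ from \eqref{eq:parameters}, and put $\ell_h:=\log(e+(mh)^{-1})$.

\begin{theorem}[Stationary bias at the critical step]\label{thm:bias}
Under Assumptions~\ref{ass:f} and~\ref{ass:g}, suppose that
\begin{equation}\label{eq:step}
 h\ell_h^6(R+B)^2\le c
\end{equation}
and that $\lambda$ is given by \eqref{eq:critical}. Then
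\begin{align}
 \sqrt m\,W_2(\out,\pi)&\le Cmh\Theta\ell_h^3,\label{eq:bias}\\
 \sqrt m\,W_2(\inv,\pi)&\le Cmh\Theta\ell_h^3+Ch^{3/4}(mB\ell_h)^{1/2}.\label{eq:bias-raw}
\end{align}
If $K$ is bounded and $\norm{\nabla f}_{L^2(\pi)}$ is replaced by $\max_K|\nabla f|$ in \eqref{eq:parameters}, the theorem holds with $1$ in place of $\ell_h$.
\end{theorem}

\begin{theorem}[End-to-end complexity]\label{thm:complexity}
Under Assumptions~\ref{ass:f} and~\ref{ass:g}, let $0<\varepsilon\le1$. For a small universal $c_1>0$, take the step
\begin{equation}\label{eq:h-eps}
 h=h_\varepsilon:=\frac{c_1\varepsilon}{m\Theta\log^6(e+\Theta/\varepsilon)},
\end{equation}
and take $\lambda$ from \eqref{eq:critical}. Then $\sqrt m\,W_2(T_\#\mu_N,\pi)\le\varepsilon$ as soon as
\begin{equation}\label{eq:N}
 N\ge\frac1{mh}\log\frac{2+2\sqrt m\,W_2(\mu_0,\pi)}\varepsilon.
\end{equation}
Thus $N=\wt O(\Theta/\varepsilon)$ iterations suffice. The bound $\sqrt m\,W_2(\mu_N,\pi)\le\varepsilon$ also holds under \eqref{eq:N}, with $h=h_\varepsilon$ if $K=\R^d$ and with $h=h_{\varepsilon^{4/3}}$ in general.
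\end{theorem}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $d=2$ and $f(x)=|x|^2/2$, so that $m=L_f=1$. Let $g$ be zero on $K=\R\times[0,\infty)$ and infinite elsewhere, and let $\widehat X_0=(1,0)$. Suppose that $\lambda,h>0$ satisfy
\[
 \alpha:=1-\frac{h(m+L_\lambda)}2\ge0,
\]
and let $0<\varepsilon\le1/20$. Then
\begin{align*}
 W_2(T_\#\mu_N,\pi)\le\varepsilon&\quad\Longrightarrow\quad
 N+1\ge c\,(\varepsilon^{-1}+\alpha^2\varepsilon^{-2})\log(1/\varepsilon),\\
 W_2(\mu_N,\pi)\le\varepsilon&\quad\Longrightarrow\quad
 N\ge c\,(\varepsilon^{-4/3}+\alpha^2\varepsilon^{-2})\log(1/\varepsilon).
\end{align*}
If $hL_\lambda\le1$, either accuracy requirement forces $\alpha\ge1/10$.
\end{theorem}

The three theorems are proved in Sections~\ref{sec:bias-proof}, \ref{sec:complexity-proof} and~\ref{sec:lower-proof}. The output may be projected onto $K$, since this cannot increase its distance to $\pi$.

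\begin{remark}[Parameter dependence]
If $K=\R^d$, integration by parts gives $\pi(|\nabla f|^2)\le\tau_f+G\,\pi(|\nabla f|)$. Also $md\le\tau_f$, and the smallest valid $L_f$ is at most $\tau_f$. So $R\le3(G+\sqrt{\tau_f})$ and
\[
 N=\wt O\Bigl(\frac{\tau_f+G^2}{m\varepsilon}\Bigr).
\]
For a lasso penalty with $G\asymp\sqrt{md}$ and bounded $L_f/m$, this is $\wt O(d/\varepsilon)$, whereas \eqref{eq:XZ} is $\wt O(d^2/\varepsilon)$.

For general $K$, we have $\norm{\nabla f}_{L^2(\pi)}\le|\nabla f(x_\star)|+L_f\sqrt{d/m}$, where $x_\star$ is the mode of $\pi$. Suppose that $L_f/m$ is bounded and $G+|\nabla f(x_\star)|\lesssim\sqrt{md}$. Then $N=\wt O(d^{3/2}/\varepsilon)$ for a ball of radius at least $\sqrt{d/m}$. For every admissible set with all $r_j\gtrsim m^{-1/2}$, including the orthant, $N=\wt O(d^3/\varepsilon)$.
\end{remark}

\section{Proof of the Main Results}

We first analyze a model chain with bounded drift, written in units where the only small parameter is $h$. Section~\ref{sec:bias-proof} reduces MYULA to this model.

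\subsection{The analytic estimates}\label{sec:inputs}

The next assumption is in force in Sections~\ref{sec:inputs}--\ref{sec:transport}, Section~\ref{sec:estimates} and Appendix~\ref{app:analytic}.

\begin{assumption}[Normalized model]\label{ass:model}
The set $K$ is admissible, $0<h\le c$, $0<\Lambda\le1$, $k\Lambda^2\le1$, and $\sum_jd_j/r_j\le1$.
The function $U\in C^{1,1}(\R^d)$ is convex, $|\nabla U|\le\Lambda$, and $\nu\propto e^{-U}1_K$ is a probability density.
The field $b=\nabla V$ is the gradient of a Lipschitz function on $\R^d$, and
\begin{equation}\label{eq:b}
 |b|\le3\Lambda,\qquad
 |V-\wt U|\le3\Lambda(\delta+h),\qquad
 b=\nabla U\ \text{ where all }s_j<-h.
\end{equation}
Finally, $\theta=1$ if $k\ge1$, while $\theta\in(0,1]$ is arbitrary if $k=0$.
\end{assumption}

For $0<t\le h$, define
\[
 \nu_t:=\heat_t\nu,\qquad\eta_t:=\frac{F_\#\nu_t}\nu-1,\qquad
 \chi_j:=e^{s_j/\sqrt t},\qquad\beta_j:=\Lambda+\frac{d_j}{r_j}.
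\]
In a computation under $\nu_t$, the weight $\chi_j$ always carries the same $t$. We have $\chi_j\le1$ on $K$ and $(s_j^+)^p\le C_pt^{p/2}\chi_j$ everywhere. Also $r_j\ge1$, $\sum_j\beta_j^2\le4$ and $\Lambda\sum_j\beta_j\le2$. For scalar or vector $w\in H^1(\nu)$, put
\[
 [w]:=\norm w_2^{1/2}\bigl(\norm w_2+\norm{\nabla w}_2\bigr)^{1/2}.
\]

\begin{lemma}[Trace estimates]\label{lem:trace}
For $\rho>0$ and $i\ne j$,
\begin{equation}\label{eq:mass}
 \nu(e^{s_j/\rho})\le C\rho\beta_j,\qquad
 \sum_j\nu(\chi_j)\le C\sqrt t,\qquad
 \nu(\chi_i\chi_j)\le Ct\beta_i\beta_j.
\end{equation}
For $w\in H^1(\nu)$ and $p\in\{1,2\}$,
\begin{equation}\label{eq:trace}
 t^{-1/2}\sum_j\beta_j\nu(\chi_j|w|^p)+\nu(|w|^p\Delta U)
 +\Lambda\int_{\partial K}|w|^p\nu\dd S\le C[w]^p.
\end{equation}
\end{lemma}

\begin{lemma}[Folded heat flow]\label{lem:heat}
Let $\chi$ be $1$, $\chi_i$ or $\chi_i\chi_j$, where $i=j$ is allowed. For all $w\ge0$,
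\begin{equation}\label{eq:domination}
 \nu_t(\chi\wt w)\le C\nu(\chi w).
\end{equation}
Moreover, $\norm{\eta_t}_2\le Ct^{1/4}$.
\end{lemma}

\begin{lemma}[Score of the heat flow]\label{lem:score}
We can write $\nabla\log\nu_t=\mathsf r-\sum_j\varsigma_j\NN_j$, where $|\mathsf r_0|\le\Lambda$ and, for $1\le j\le k$,
\[
 0\le\varsigma_j\le2t^{-1/2}\chi_j,\qquad
 |\mathsf r_j|\le C\beta_j(1+s_j^+/\sqrt t).
\]
\end{lemma}

Appendix~\ref{app:analytic} proves the three lemmas. The last one says that the score is large only in normal directions.

\subsection{The one-step residual}\label{sec:residual}

The model chain uses $\bar T:=F-hb$ in place of $T$. Its kernel and its residual at $\nu_h$ are
\[
 \bar Q\varphi:=(\heat_h\varphi)\circ\bar T,\qquad
 \Sigma(\varphi):=\nu_h(\bar Q\varphi-\varphi).
\]
By \eqref{eq:G4} and \eqref{eq:domination}, $\bar Q$ is bounded on $L^2(\nu_h)$. For $\psi\in D(\gen)$ and $\sqrt h\le\rho\le1$, set
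\[
 \En(\psi):=\norm{\gen\psi}_2+\theta\norm{\nabla\psi}_2,\qquad
 \En_\rho(\psi):=\rho^{-1/2}\En(\psi)+\rho^{1/2}\norm{\nabla\gen\psi}_2.
\]

\begin{lemma}[Residual bounds]\label{lem:residual}
Let $\phi\in H^1(\nu)$, let $\varphi\in L^2(\nu_h)$, and let $\psi\in D(\gen)$ satisfy $\gen\psi\in H^1(\nu)$. For $\sqrt h\le\rho\le1$,
\begin{align}
 \norm{\bar Q\wt\phi-\wt{P_h\phi}}_{L^2(\nu_h)}&\le Ch^{1/4}\int_0^h\En(P_t\phi)\dd t,\label{eq:R1}\\
 |\Sigma(\varphi)|&\le Ch^{3/4}\norm\varphi_{L^2(\nu_h)},\label{eq:R2}\\
 |\Sigma(\wt\psi)|&\le Ch^2\En_\rho(\psi).\label{eq:R3}
\end{align}
\end{lemma}

This lemma is the core of the argument. Its proof occupies Section~\ref{sec:estimates}.

\subsection{From the residual to a transport estimate}\label{sec:transport}

\begin{proposition}[Finite-horizon error]\label{prop:horizon}
Put $\ell:=\log(e/(\theta^2h))$ and suppose that $h\ell^4\le c$. Let $\bar\mu_n:=\nu_h\bar Q^n$. For $0\le nh\le\theta^{-2}$,
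\[
 \norm{\bar\mu_n/\nu_h-1}_{L^2(\nu_h)}\le Ch^{3/4},\qquad
 W_2(F_\#\bar\mu_n,\nu)\le Ch/\theta.
\]
\end{proposition}
\begin{proof}
Let $\sigma_n:=\bar\mu_n-\nu_h$ and $a_n:=\norm{\sigma_n/\nu_h}_{L^2(\nu_h)}<\infty$. Then $\sigma_0=0$ and $\sigma_{n+1}=\sigma_n\bar Q+\Sigma$. For $\phi\in H^1(\nu)$ and $\phi_i:=P_{ih}\phi$, telescoping gives
\[
 \sigma_n(\wt\phi)=\sum_{i=0}^{n-1}\bigl[\sigma_{n-1-i}(\bar Q\wt\phi_i-\wt\phi_{i+1})+\Sigma(\wt\phi_i)\bigr].
\]
Hence, by \eqref{eq:R1},
\begin{equation}\label{eq:telescope}
 |\sigma_n(\wt\phi)|\le Ch^{1/4}\max_{i\le n}a_i\int_0^{nh}\En(P_t\phi)\dd t
 +\sum_{i=0}^{n-1}|\Sigma(\wt\phi_i)|.
\end{equation}
All times below satisfy $\theta\le t^{-1/2}$. For $t\ge h$ we choose $\rho=\min\{1,\sqrt t\}$.

\emph{The density error.}
Let $\norm\varphi_{L^2(\nu_h)}=1$, and let $\phi$ be the restriction of $\heat_h\varphi$ to $K$. By \eqref{eq:G1}, \eqref{eq:G2} and \eqref{eq:domination},
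\[
 \norm\phi_2\le1,\qquad\norm{\nabla\phi}_2\le h^{-1/2},\qquad
 \norm{\bar Q\varphi-\wt\phi}_{L^2(\nu_h)}\le C\sqrt h.
\]
From \eqref{eq:spectral} we get $\En(P_t\phi)\le C\min\{t^{-1},(ht)^{-1/2}\}$ and $\En_\rho(P_t\phi)\le C(t^{-5/4}+t^{-1})$. The integral in \eqref{eq:telescope} is thus at most $C\ell$. Using \eqref{eq:R2} for $i=0$ and \eqref{eq:R3} for $i\ge1$, the sum is at most $C(h^{3/4}+h\ell)\le Ch^{3/4}$. Since $\sigma_{n+1}(\varphi)=\sigma_n(\bar Q\varphi)+\Sigma(\varphi)$, we find
\[
 a_{n+1}\le Ch^{3/4}+Ch^{1/4}\ell\max_{i\le n}a_i.
\]
For small $c$, the coefficient of the maximum is at most $1/2$. The first claim follows by induction.

\emph{The transport error.}
Now let $\norm{\nabla\phi}_2\le1$. Then $\En(P_t\phi)\le Ct^{-1/2}$ and $\En_\rho(P_t\phi)\le C(t^{-3/4}+t^{-1/2})$. The first term of \eqref{eq:telescope} is at most $Ch^{1/4}h^{3/4}/\theta$. By \eqref{eq:R3}, the summands with $i\ge1$ add up to at most $Ch/\theta$. Since $\norm{\phi-\phi_1}_2\le2\sqrt h$, the bounds \eqref{eq:R2} and \eqref{eq:R3} give $|\Sigma(\wt\phi_0)|\le Ch^{5/4}$. Lemma~\ref{lem:seminorm}(a),(d) below gives $|\nu_h(\wt\phi)-\nu(\phi)|=|\nu(\eta_h\phi)|\le Ch$. Altogether, $|\bar\mu_n(\wt\phi)-\nu(\phi)|\le Ch/\theta$. The first claim and \eqref{eq:domination} show that $F_\#\bar\mu_n/\nu\in L^2(\nu)$, so \eqref{eq:peyre} applies.
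\end{proof}

\subsection{Proof of the bias theorem}\label{sec:bias-proof}

Under \eqref{eq:step} we have $h(m+L_f)\le1$, so $h/2\le\lambda\le h$. To obtain a bounded drift, fix a large universal $C_0\ge2$ and define
\[
 M:=C_0R\ell_h,\qquad f_M(x):=\min_y\{f(y)+M|x-y|\},\qquad
 \Omega:=\{|\nabla f|\le M-\sqrt{L_f}\}.
\]

\begin{lemma}[Truncation]\label{lem:truncation}
The function $f_M$ is convex and $M$-Lipschitz, with $L_f$-Lipschitz gradient. Where $|\nabla f|\le M$, it has the same value and gradient as $f$. Under the hypotheses of Theorem~\ref{thm:bias}, the density $\nu\propto e^{-U}1_K$ with $U:=f_M+g^0_\lambda$ satisfies
\[
 \sqrt m\,W_2(\nu,\pi)\le ChR^2,\qquad
 \norm{1_{\Omega^c}\nabla f}_{L^4(\nu)}\le CR(mh)^2.
\]
\end{lemma}

Appendix~\ref{app:truncation} contains the proof. Note that only $g^0$ is smoothed in $\nu$. The constraint is kept exactly.

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
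\emph{Scaling.}
Let
\[
 S:=\max\Bigl\{M+G,\ \sqrt k(M+G)+\sum_jd_j/r_j\Bigr\}.
\]
Then $S\le CR\ell_h$ if $k=0$, and $S\le CB\ell_h$ if $k\ge1$. The substitution $x\mapsto Sx$ multiplies $h$ and $\lambda$ by $S^2$ and $r_j$ by $S$. It divides $m$ and $L_f$ by $S^2$, and $G$, $R$, $M$ by $S$. It preserves \eqref{eq:myula}, \eqref{eq:critical}, $mh$ and $\sqrt m\,W_2$. We work in the new units until the end of the proof.

Set $\Lambda:=M+G$, and set $\theta:=\sqrt m$ if $k=0$ and $\theta:=1$ otherwise. Then $m\le L_f\le\Lambda^2\le1$ and $m\le\theta^2$. Condition \eqref{eq:step} implies the step restriction of Proposition~\ref{prop:horizon}. To verify Assumption~\ref{ass:model}, it remains to construct $V$.

\emph{The drift step is nearly a reflection.}
Let $\gamma:=g_\lambda-\delta^2/(2\lambda)$. Since $h/\lambda=2-h(m+L_f)$,
\begin{equation}\label{eq:reflection}
 T(x)=2\Pi x-x-h\bigl[\nabla f(x)+\nabla\gamma(x)-(m+L_f)(x-\Pi x)\bigr].
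\end{equation}
The point $z=\prox_{\lambda g}(x)$ satisfies $z=\Pi(x-\lambda p)$ for some $p\in\partial g^0(z)$. Therefore $|\nabla\gamma(x)|=|\Pi x-z|/\lambda\le G$. If all $s_j(x)<-h$, then $\prox_{\lambda g^0}(x)\in K$, and so $\nabla\gamma(x)=\nabla g^0_\lambda(x)$. The inequality $|x-y|^2\ge\delta(x)^2+|\Pi x-y|^2$ for $y\in K$ gives
\[
 g^0\circ\Pi-\lambda G^2/2\le\gamma\le g^0\circ\Pi.
\]
These three facts and $|F-\Pi|\le\delta$ show that \eqref{eq:b} holds for
\[
 V:=f_M+\gamma-\frac{m+L_f}2\min\{\delta,\Lambda^{-1}\}^2.
\]

We now compare $T$ with $\bar T=F-h\nabla V$. First, $|2\Pi x-x-Fx|\le\sum_js_j1_{\{s_j>r_j/4\}}$. Next, $|\nabla f(x)-\nabla f(Fx)|\le2L_f\delta$. So the bracket in \eqref{eq:reflection} equals $\nabla V(x)$ if $\Lambda\delta\le1/2$ and $Fx\in\Omega$. In all cases it differs from $\nabla V(x)$ by at most $|\nabla f(Fx)|+M+4\Lambda^2\delta$. Since $\Lambda\le C|\nabla f|$ off $\Omega$, we conclude that
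\[
 |T-\bar T|\le C\sum_j\frac{(s_j^+)^4}{r_j}+Ch\Lambda^2\sum_j(s_j^+)^2+Ch\,|1_{\Omega^c}\nabla f|\circ F.
\]
The two sums are empty if $k=0$. By \eqref{eq:domination}, $\norm{s_j^+}_{L^{16}(\nu_h)}\le C\sqrt h$. With Lemma~\ref{lem:truncation}, this yields $\norm{T-\bar T}_{L^4(\nu_h)}\le C\theta^2h^2$.

\emph{Passage to stationarity.}
Let $n:=\lfloor(\theta^2h)^{-1}\rfloor$. Run MYULA $(X_i)$ and the model chain $(\bar X_i)$ with the same noise, from $X_0=\bar X_0\sim\nu_h$. The map $T$ is $1$-Lipschitz, and $\norm{\bar\mu_i/\nu_h}_{L^2(\nu_h)}\le2$ for $i\le n$ by Proposition~\ref{prop:horizon}. Hence
\[
 \norm{T(X_n)-\bar T(\bar X_n)}_{L^2}\le\sum_{i=0}^n\norm{T-\bar T}_{L^2(\bar\mu_i)}\le C(n+1)\theta^2h^2\le Ch.
\]
As $|\bar T-F|\le3h$, Proposition~\ref{prop:horizon} shows that the law of $T(X_n)$ is within $Ch/\theta$ of $\nu$. This law results from $n+1$ steps of the kernel $y\mapsto T(y+\sqrt{2h}\,\xi)$ started at $\nu$. We combine it with contraction, as in \citet{DE}:
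\[
 W_2(\out,\nu)\le e^{-m/\theta^2}W_2(\out,\nu)+Ch/\theta,
 \qquad\text{so}\qquad
 \sqrt m\,W_2(\out,\nu)\le\frac{Ch\theta}{\sqrt m}.
\]
In the original units, the last quantity is $ChS^2$ if $k=0$ and $ChS^3/\sqrt m$ otherwise. Lemma~\ref{lem:truncation} now gives \eqref{eq:bias}.

For \eqref{eq:bias-raw}, note that $W_2(\inv,\nu_h)\le W_2(\out,\nu)$, and that
\[
 W_2(\nu_h,\nu)\le2\norm\delta_{L^2(\nu_h)}+Ch/\theta
\]
by Proposition~\ref{prop:horizon} with $n=0$. Here $h/\theta\le h\theta/m$. If $k=0$, then $\delta=0$. Otherwise, $\nu_h(\delta^2)\le Ch\sum_j\nu(\chi_j)\le Ch^{3/2}$ by \eqref{eq:mass}. The resulting term $\sqrt m\,h^{3/4}$ equals $(mS)^{1/2}h^{3/4}$ in the original units.

Finally, let $K$ be bounded and let $R$ be defined with $\max_K|\nabla f|$. Take $M=2R$. Then $K\subset\Omega$, and Lemma~\ref{lem:truncation} reduces to \eqref{eq:smoothing-bias} below. Since $\theta=1$ and $S\le CB$, the proof requires only $hB^2\le c$ and produces no logarithm.
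\end{proof}

\subsection{Proof of the complexity theorem}\label{sec:complexity-proof}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}]
Either $B=0$ or $B\ge R\ge\sqrt m$. Therefore $\Theta\ge1$ and
\[
 h\ell_h^6(R+B)^2\le4mh\Theta\ell_h^6,\qquad
 h^{3/4}(mB\ell_h)^{1/2}\le(mh\Theta\ell_h^6)^{3/4}.
\]
For $h=h_\varepsilon$ we have $\ell_h\le C\log(1/c_1)\log(e+\Theta/\varepsilon)$, so $mh\Theta\ell_h^6\le Cc_1\log^6(1/c_1)\,\varepsilon$. For small $c_1$, Theorem~\ref{thm:bias} applies and gives
\[
 \sqrt m\,W_2(\out,\pi)\le\frac\varepsilon4,\qquad
 \sqrt m\,W_2(\inv,\pi)\le\frac\varepsilon4+\frac{\varepsilon^{3/4}}4\,1_{\{k\ge1\}}\le1.
\]
By Proposition~\ref{prop:invariant} and \eqref{eq:N},
\[
 \sqrt m\,W_2(T_\#\mu_N,\out)\le\sqrt m\,W_2(\mu_N,\inv)
 \le e^{-mhN}\bigl(1+\sqrt m\,W_2(\mu_0,\pi)\bigr)\le\frac\varepsilon2.
\]
The triangle inequality proves the claims for $h_\varepsilon$. With $h_{\varepsilon^{4/3}}$, the bias of $\inv$ is at most $\varepsilon/2$, and the last claim follows in the same way.
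\end{proof}

\subsection{Proof of the lower bounds}\label{sec:lower-proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\kappa:=h/\lambda=2-2h-2\alpha$, so that $h<1$ and $h\le2\lambda$. The drift map is
\[
 T(x_1,x_2)=((1-h)x_1,\ T_2(x_2)),\qquad T_2(x):=(1-h)x+\kappa x^-,
\]
where $x^-=\max\{-x,0\}$. Since $|T_2(x)|\le(1-h)|x|$, each coordinate has second moment at most $2$ under $\inv$. Thus $W_2(\mu_0,\inv)\le3$.

\emph{The free coordinate.}
Let $(N',\pi')$ be $(N+1,\out)$ in the first case and $(N,\inv)$ in the second. The first coordinate of the output has mean $(1-h)^{N'}$, so $(1-h)^{N'}\le\varepsilon$. Contraction then gives $W_2(\pi',\pi)\le4\varepsilon$. The first coordinate has standard deviation $\sqrt{2/(2-h)}\ge1+h/4$ under $\inv$, and $(1-h)\sqrt{2/(2-h)}\le1-h/2$ under $\out$. Hence
\begin{equation}\label{eq:lower-basic}
 h\le16\varepsilon\le4/5,\qquad N'\ge ch^{-1}\log(1/\varepsilon).
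\end{equation}
If $hL_\lambda\le1$, it follows that $\alpha\ge(1-h)/2\ge1/10$.

\emph{The constrained coordinate.}
Let $X$ be the second coordinate under $\inv$. Stationarity of its first two moments reads
\begin{equation}\label{eq:moments}
 \E X^-=\lambda\,\E X,\qquad
 (2-h)\,\E X^2+\frac{2\alpha}\lambda\,\E(X^-)^2=2.
\end{equation}
The variable $T_2(X)$ has the same mean as $X$, and second moment $\E X^2-2h$. The half-Gaussian has mean greater than $0.79$ and second moment $1$. In both cases we deduce that $\E X\ge1/2$ and $|\E X^2-1|\le C\varepsilon$.

Let $p_t$ be the density of $T_2(X)+\sqrt{2t}\,\xi$, so that $p_h$ is the density of $X$. Testing the heat equation against $(\cdot-y)^+$ gives
\[
 \int_0^hp_t(y)\dd t=\E[(X-y)^+-(T_2(X)-y)^+]\le h\E|X|+\kappa\E X^-\le3h.
\]
For $t\le h/2$ we have $p_h=\heat_{h-t}p_t\le\sqrt2\,\heat_hp_t$. Averaging over such $t$ yields $p_h\le9$. Consequently $\E X^-\le9y^2/2+\E(X^-)^2/y$ for all $y>0$. The choice $y^2=\E X^-/9$ gives
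\[
 \E(X^-)^2\ge(\E X^-)^{3/2}/6\ge c\lambda^{3/2}.
\]
The second identity in \eqref{eq:moments} now shows that $\alpha\sqrt\lambda\le C\varepsilon$, so $\alpha^2h\le C\varepsilon^2$. If $\pi'=\inv$, then also $\E(X^-)^2\le W_2^2(\inv,\pi)\le16\varepsilon^2$, so $h\le C\varepsilon^{4/3}$. Insert these bounds on $h$ in \eqref{eq:lower-basic}.
\end{proof}

\section{Residual Estimates}\label{sec:estimates}

We now prove Lemma~\ref{lem:residual} under Assumption~\ref{ass:model}. For $\psi\in D(\gen)$ we abbreviate
\[
 v:=\nabla\psi,\qquad q:=\nabla U\cdot v,\qquad u_j:=\NN_j\cdot v,\qquad
 \En:=\En(\psi),\qquad\En_\rho:=\En_\rho(\psi).
\]
Note that $\En\le\En_\rho$ and $[\gen\psi]\le C\En_\rho$. Terms indexed by $j$ occur only when $k\ge1$. In that case $\theta=1$, and $[v]\le\En$ by \eqref{eq:bochner}.

\subsection{Reflected test functions}

The gradient $\nabla\wt\psi=DF\,\wt v$ has no jump across $\{s_j=0\}$, because $u_j=0$ on $\partial_jK$. Hence $\wt\psi\in H^2_{\rm loc}(\R^d)$, and the chain rule gives
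\begin{equation}\label{eq:laplacian}
 \Delta\wt\psi=\wt{\gen\psi}+\wt q+\Gamma\psi,\qquad
 \Gamma\psi:=\sum_j1_{\{s_j>0\}}\Bigl(\tr\bigl[(DF_j^2-I)\wt{\nabla_j^2\psi}\bigr]+\Delta F_j\cdot\wt v_j\Bigr).
\end{equation}
By \eqref{eq:fold},
\[
 |\Gamma\psi|\le C\sum_j\frac{d_j}{r_j}\chi_j\bigl(\sqrt t\,|\wt{\nabla^2\psi}|+|\wt v|\bigr),\qquad
 \op{\nabla^2\wt\psi}\le|\wt{\nabla^2\psi}|+C\sum_j\frac{\chi_j}{r_j}|\wt v|.
\]
Use $\sum_jd_j/r_j\le1$, Cauchy--Schwarz, \eqref{eq:domination}, \eqref{eq:bochner} and Lemma~\ref{lem:trace}. This gives
\begin{gather}
 \norm{\Gamma\psi}_{L^2(\nu_t)}\le Ct^{1/4}\En,\qquad
 \nu_t\bigl(\op{\nabla^2\wt\psi}^2\bigr)\le C\En^2,\label{eq:Gamma2}\\
 \nu_t(|\Gamma\psi|)\le Ct^{1/4}\bigl(\sqrt t\,\norm{\gen\psi}_2+\norm v_2\bigr).\label{eq:Gamma1}
\end{gather}

Let $Y$ and $a$ be random vectors such that $|a|\le3$ and the law of $Y$ is at most $C\nu$. Put $S_t\varphi:=\heat_t\varphi(Y-ta)$. By \eqref{eq:G4} and \eqref{eq:domination}, the maps $w\mapsto S_t\wt w$, $0\le t\le h$, are uniformly bounded from $L^2(\nu)$ to $L^2(\mathbb P)$. They are strongly continuous in $t$, as one checks on bounded continuous $w$. The heat equation gives
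\begin{equation}\label{eq:heat-integral}
 S_\tau\wt\psi-\psi(Y)=\int_0^\tau\bigl(S_t\Delta\wt\psi-a\cdot S_t\nabla\wt\psi\bigr)\dd t,\qquad0\le\tau\le h.
\end{equation}
For $\phi\in H^1(\nu)$, let $\psi_t:=P_{\tau-t}\phi$ and $q_t:=\nabla U\cdot\nabla\psi_t$. The product rule for $t\mapsto S_t\wt\psi_t$ and \eqref{eq:laplacian} yield
\begin{equation}\label{eq:duhamel}
 S_\tau\wt\phi-P_\tau\phi(Y)=\int_0^\tau\bigl[S_t(\wt q_t+\Gamma\psi_t)-a\cdot S_t\nabla\wt\psi_t\bigr]\dd t.
\end{equation}
The integral converges in $L^2(\mathbb P)$ by \eqref{eq:spectral} and \eqref{eq:Gamma2}.

\subsection{A seminorm of order one half}

We have no uniform bound on $\nabla q$ in $L^2(\nu)$, because $\nabla^2U$ can be of order $1/h$. The following seminorm on $H^1(\nu)$ is weak enough to be controlled for $q$:
\[
 |w|_*:=\sup_{0<\tau\le h}\bigl(\tau^{1/4}\norm{\nabla P_\tau w}_2+|\Dir(U,P_\tau w)|\bigr).
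\]

\begin{lemma}\label{lem:seminorm}
Let $w\in H^1(\nu)$, $\psi\in D(\gen)$ and $0<t\le h$.
\begin{itemize}
\item[(a)] $|\Dir(U,w)|\le|w|_*\le C\min\{[w],\ h^{1/4}\norm{\nabla w}_2+\norm{\nabla w}_1\}$.
\item[(b)] $\norm{\nabla q}_1+|q|_*\le C\norm{\gen\psi}_2$.
\item[(c)] $\norm{\wt w(Y+\sqrt{2t}\,\xi)-w(Y)}_{L^2}\le Ch^{1/4}|w|_*$ for $Y\sim\nu$.
\item[(d)] $|\nu(\eta_tw)|\le Ch|w|_*$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) For the first inequality, let $\tau\downarrow0$. Green's formula and \eqref{eq:trace} give
\[
 |\Dir(U,w)|\le\nu\bigl(|w|(|\nabla U|^2+\Delta U)\bigr)+\Lambda\int_{\partial K}|w|\nu\dd S\le C[w].
\]
By \eqref{eq:spectral}, $[P_\tau w]\le[w]$ and $\tau^{1/4}\norm{\nabla P_\tau w}_2\le[w]$. So $|w|_*\le C[w]$. The other bound follows from $\Dir(U,P_\tau w)=\Dir(P_\tau U,w)$ and $|\nabla P_\tau U|\le1$.

(b) We have $|\nabla q|\le(v\cdot\nabla^2U\,v)^{1/2}(\Delta U)^{1/2}+|\nabla^2\psi|$. For $z\in H^1(\nu)$, Cauchy--Schwarz, \eqref{eq:bochner} and \eqref{eq:trace} therefore give
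\begin{equation}\label{eq:q}
 \nu(|z||\nabla^2U\,v|)+\nu(|z||\nabla q|)\le C[z]\norm{\gen\psi}_2.
\end{equation}
The choice $z=1$ bounds $\norm{\nabla q}_1$, and hence $|\Dir(U,P_\tau q)|$. For $z=\nabla P_{2\tau}q$, we have $[z]\le C\tau^{-1/4}\norm{\nabla P_\tau q}_2$ by \eqref{eq:spectral} and \eqref{eq:bochner}. Thus
\[
 \norm{\nabla P_\tau q}_2^2=\nu(z\cdot\nabla q)\le C\tau^{-1/4}\norm{\nabla P_\tau q}_2\norm{\gen\psi}_2.
\]

(c) By \eqref{eq:spectral},
\begin{equation}\label{eq:LP}
 \norm{\gen P_\tau w}_2\le C\tau^{-3/4}|w|_*,\qquad0<\tau\le h.
\end{equation}
So $\psi:=P_hw$ satisfies $\norm{w-\psi}_2\le Ch^{1/4}|w|_*$. By \eqref{eq:domination}, it is enough to bound the increment of $\psi$. By the Gaussian Poincar\'e inequality, its variance given $Y$ has mean at most $2t\,\nu_t(|\nabla\wt\psi|^2)\le Ch^{1/2}|w|_*^2$. By \eqref{eq:heat-integral}, \eqref{eq:laplacian} and \eqref{eq:Gamma2}, its mean given $Y$ has $L^2$ norm at most $Ch(\norm{\gen\psi}_2+\norm{\nabla\psi}_2)\le Ch^{1/4}|w|_*$.

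(d) Take expectations in \eqref{eq:duhamel} with $a=0$, $Y\sim\nu$ and $\phi=w$:
\[
 \nu(\eta_\tau w)=\int_0^\tau\bigl[\Dir(U,\psi_t)+\nu(\eta_tq_t)+\nu_t(\Gamma\psi_t)\bigr]\dd t.
\]
By Lemma~\ref{lem:heat}, \eqref{eq:Gamma1} and \eqref{eq:LP}, the integrand is at most $Ch^{3/4}(\tau-t)^{-3/4}|w|_*$ in absolute value.
\end{proof}

\subsection{Normal derivatives near the boundary}

In this subsection and the next, $k\ge1$, $\gen\psi\in H^1(\nu)$ and $\sqrt h\le\rho\le1$.

\begin{lemma}\label{lem:normal}
For $0<t\le h$,
\[
 \sum_j\nu(\chi_ju_j^2)\le Ct\,\En^2,\qquad
 \sum_j\beta_j\nu(\chi_j|u_j|)\le Ct\,\En_\rho.
\]
\end{lemma}
\begin{proof}
The fields $\NN_j$ lie in different blocks, so $\sum_j\norm{\nabla u_j}_2^2\le C\En^2$. Fix $j$ and drop it from $u,\NN,s,\chi$. Let $w\ge0$ vanish on $\partial_jK$, with $w,\nabla w\in L^1(\nu)$. Since $\Delta s\ge0$ as a distribution, and $\nabla s$ is tangent to the other faces, $\int_K\nabla(w\chi\nu)\cdot\nabla s\le0$. Also $|\nabla s|=1$ almost everywhere. For $t\le1/4$ this implies
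\begin{equation}\label{eq:hardy}
 \nu(w\chi)\le-2t\,\Dir(w,\chi).
\end{equation}
With $w=u^2$, Cauchy--Schwarz gives $\nu(\chi u^2)\le16t\norm{\nabla u}_2^2$. This proves the first claim.

Next we derive an equation for $u$. Let $\varphi\in C_c^\infty(\R^d)$ vanish near $\partial_jK$. By the Neumann condition,
\[
 \int_Kv\cdot\nabla\Div(\varphi\NN)=-\int_K\Delta\psi\,\Div(\varphi\NN).
\]
Here $\Delta\psi=\gen\psi+q\in H^1(\nu)$. Integrations by parts in the $j$th block create no boundary terms, and they turn this identity into
\[
 \int_K\nabla u\cdot\nabla\varphi=-\int_K\varphi\bigl[\NN\cdot\nabla\Delta\psi+2\tr(D\NN\,\nabla^2\psi)+\Delta\NN\cdot v\bigr].
\]
Replace $\varphi$ by $\varphi\nu$ and use density. For all $\varphi\in H^1(\nu)$ vanishing on $\partial_jK$, we get $\Dir(u,\varphi)=-\nu(\varphi\,\Xi)$, where
\[
 \Xi:=\NN\cdot\nabla\gen\psi+\NN\cdot\nabla^2U\,v+2\tr(D\NN\,\nabla^2\psi)+(\Delta\NN-D\NN\,\nabla U)\cdot v\in L^2(\nu).
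\]

The weight $p:=e^{s/\rho}-\chi$ is nonnegative on $K$ and vanishes on $\partial_jK$. Take $\varphi=pu/\sqrt{u^2+\epsilon}$, discard the nonnegative term containing $|\nabla u|^2$, and let $\epsilon\downarrow0$. This gives Kato's inequality $\Dir(|u|,p)\le\nu(p|\Xi|)$. With $w=|u|$ in \eqref{eq:hardy}, we obtain
\begin{align*}
 \frac{\nu(\chi|u|)}{2t}
 &\le\Dir(|u|,p)-\Dir(|u|,e^{s/\rho})
 \le\nu\bigl(e^{s/\rho}(|\Xi|+\rho^{-1}|\nabla u|)\bigr)\\
 &\le C\rho^{1/2}\norm{\nabla_j\gen\psi}_2+\norm{(\nabla^2U\,v)_j}_1
 +C\frac{d_j}{r_j}\En+C\rho^{-1/2}\norm{\nabla u_j}_2.
\end{align*}
The last line uses $\norm{e^{s/\rho}}_2\le C\rho^{1/2}$, from \eqref{eq:mass}. Multiply by $\beta_j$ and sum over $j$. Cauchy--Schwarz, $\sum_j\beta_j^2\le4$, and \eqref{eq:q} with $z=1$ give the second claim.
\end{proof}

Together with \eqref{eq:trace}, the lemma shows that
\begin{equation}\label{eq:I}
 I_t:=\sum_j\beta_j\,\nu\Bigl(\chi_j\bigl(|u_j|+\sqrt t\,|v|+\sqrt t\,|\gen\psi|\bigr)\Bigr)\le Ct\,\En_\rho.
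\end{equation}

\subsection{Two cancellations in the boundary layer}

The folding distorts the Laplacian, and $b$ differs from $\nabla U\circ F$ near the boundary. Estimating absolute values loses a power of $h$ in both errors, so we first integrate by parts.

\begin{lemma}\label{lem:boundary}
For $0<t\le h$,
\[
 |\nu_t(\Gamma\psi)|\le Ch\,\En_\rho,\qquad
 \bigl|\nu_h\bigl((b-\wt{\nabla U})\cdot\wt v\bigr)\bigr|\le Ch\,\En_\rho.
\]
\end{lemma}
\begin{proof}
\emph{The folding error.}
On $\{s_j>0\}$, the change-of-variables formula for the divergence is $(\Div_jv_j)\circ F=J_j^{-1}\Div_j(J_jDF_j^{-1}\wt v_j)$. The $j$th summand of $\Gamma\psi$ therefore equals
\[
 \Div_jE_j-\nabla\log J_j\cdot DF_j^{-1}\wt v_j,\qquad E_j:=(DF_j-DF_j^{-1})\wt v_j.
\]
On this set $\nn_j\cdot\wt v=\wt u_j$, and $\nn_j$ is an eigenvector of $DF_j$. Since $t\le c$ and $r_j\ge1$, \eqref{eq:fold} gives
\[
 |E_j|\le C\beta_j\sqrt t\,\chi_j|\wt v|,\qquad
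 |\nn_j\cdot E_j|\le C\beta_j\sqrt t\,\chi_j|\wt u_j|.
\]
The field $E_j$ vanishes on $\{s_j=0\}$. Integration by parts against $\nu_t$ thus replaces $\Div_jE_j$ by $-E_j\cdot\nabla_j\log\nu_t$. By Lemma~\ref{lem:score} and \eqref{eq:jacobian},
\[
 |E_j\cdot\nabla_j\log\nu_t|+|\nabla\log J_j\cdot DF_j^{-1}\wt v_j|
 \le C\beta_j\chi_j^2\bigl(|\wt u_j|+\sqrt t\,|\wt v|\bigr).
\]
These integrable bounds also rule out a contribution from infinity. Summing over $j$ and using \eqref{eq:domination}, we get $|\nu_t(\Gamma\psi)|\le CI_t$. Now apply \eqref{eq:I}.

\emph{The drift error.}
Take $t=h$ and let $\zeta:=V-\wt U$. Since $\nabla\zeta=b-DF\,\wt{\nabla U}$,
\[
 (b-\wt{\nabla U})\cdot\wt v=\nabla\zeta\cdot\nabla\wt\psi+b\cdot(I-DF)\wt v+\wt{\nabla U}\cdot(DF^2-I)\wt v.
\]
By \eqref{eq:fold}, the last two terms are bounded by $C\Lambda\sum_j\chi_j(|\wt u_j|+\sqrt h|\wt v|)$, so they contribute at most $CI_h$. We integrate the first term by parts and use Lemma~\ref{lem:score}, together with $|\NN_j\cdot\nabla\wt\psi|\le|\wt u_j|$:
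\begin{equation}\label{eq:three}
 |\nu_h(\nabla\zeta\cdot\nabla\wt\psi)|
 \le\nu_h\Bigl(|\zeta|(1+|\mathsf r|)\bigl(|\wt{\gen\psi}|+|\wt v|\bigr)\Bigr)
 +\nu_h(|\zeta\,\Gamma\psi|)+\sum_j\nu_h(|\zeta|\varsigma_j|\wt u_j|).
\end{equation}

Put $z:=(\sum_j\beta_j^2(s_j^+)^2/h)^{1/2}$. Then $|\zeta|\le3(\sqrt h\,z+h)$ by \eqref{eq:b}, and $|\mathsf r|\le C(1+z)$. Hence
\[
 |\zeta|(1+|\mathsf r|)\le Ch+C\sqrt h\,(z+z^2)\le Ch+C\sqrt h\sum_j\beta_j\chi_j,
\]
and the first term of \eqref{eq:three} is at most $C(h\En+I_h)$. Next, $\nu_h(\zeta^2)\le Ch^{3/2}$ by \eqref{eq:mass}. So the second term is at most $Ch\En$ by \eqref{eq:Gamma2}. For the third term, use
\[
 |\zeta|\varsigma_j\le C\Lambda\chi_j\Bigl[1+\chi_j+\Bigl(\sum_{i\ne j}\chi_i\Bigr)^{1/2}\Bigr].
\]
By Cauchy--Schwarz, \eqref{eq:domination}, \eqref{eq:mass} and Lemma~\ref{lem:normal}, that term is at most
\[
 CI_h+C\Lambda\Bigl(\sum_j\nu(\chi_ju_j^2)\Bigr)^{1/2}\Bigl(\sum_{i\ne j}\nu(\chi_i\chi_j)\Bigr)^{1/2}
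 \le CI_h+Ch\,\En\,\Lambda\sum_j\beta_j.
\]
Since $\Lambda\sum_j\beta_j\le2$, the claim follows from \eqref{eq:I}.
\end{proof}

If $k=0$, both left-hand sides in Lemma~\ref{lem:boundary} are zero.

\subsection{Proof of the residual bounds}

\begin{proof}[Proof of Lemma~\ref{lem:residual}]
Let $X\sim\nu_h$, $Y:=F(X)$, $a:=b(X)$ and $\mathsf e:=a-\nabla U(Y)$. The law of $Y$ is $(1+\eta_h)\nu\le C\nu$. By \eqref{eq:b}, $|\mathsf e|^2\le C\Lambda^2\sum_j\chi_j(X)$ with $t=h$. Therefore \eqref{eq:domination} and \eqref{eq:trace} give
\begin{equation}\label{eq:e}
 \norm{\mathsf e}_{L^2}\le Ch^{1/4},\qquad\norm{\mathsf e\cdot v(Y)}_{L^2}\le Ch^{1/4}\En.
\end{equation}

\emph{Proof of \eqref{eq:R1}.}
Apply \eqref{eq:duhamel} with $\tau=h$. Its left side is $(\bar Q\wt\phi-\wt{P_h\phi})(X)$. Fix $t$, and write $\psi=\psi_t$ and $Z:=Y+\sqrt{2t}\,\xi$. By \eqref{eq:G4}, applied conditionally on $X$, the $L^2$ norm of the integrand is at most $C$ times that of
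\begin{align*}
 (\wt q+\Gamma\psi-a\cdot\nabla\wt\psi)(Z)
 ={}&[\wt q(Z)-q(Y)]-a\cdot[\wt v(Z)-v(Y)]-\mathsf e\cdot v(Y)\\
 &+\Gamma\psi(Z)+a\cdot(I-DF(Z))\wt v(Z).
\end{align*}
Each of the five terms has $L^2$ norm at most $Ch^{1/4}\En$. For the first, use Lemma~\ref{lem:seminorm}(b),(c). For the second, apply parts (a) and (c) to each coordinate of $v$, and then \eqref{eq:bochner}. The third and fourth are covered by \eqref{eq:e} and \eqref{eq:Gamma2}, since the law of $Z$ is at most $C\nu_t$. The square of the fifth is at most $C\Lambda^2\sum_j(\chi_j|\wt v|^2)(Z)$, and \eqref{eq:domination} and \eqref{eq:trace} apply.

\emph{Proof of \eqref{eq:R2}.}
For $w\in H^1(\nu)$, define the linearized residual
\begin{align}
 \Sigma_1(w)&:=\E[w(Y)-ha\cdot\nabla w(Y)]-\nu(w)\notag\\
 &\phantom:=\nu(\eta_hw)-h\Dir(U,w)-h\,\nu(\eta_h\nabla U\cdot\nabla w)-h\,\E[\mathsf e\cdot\nabla w(Y)].\label{eq:Sigma1}
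\end{align}
Lemmas~\ref{lem:heat} and~\ref{lem:seminorm}, with \eqref{eq:e}, give
\begin{equation}\label{eq:Sigma1-bound}
 |\Sigma_1(w)|\le Ch\bigl(|w|_*+h^{1/4}\norm{\nabla w}_2\bigr).
\end{equation}
Since $\Sigma(\varphi)=\E\,\heat_h\varphi(Y-ha)-\nu(\heat_h\varphi)$, \eqref{eq:G3} shows that $|\Sigma(\varphi)-\Sigma_1(\heat_h\varphi)|\le Ch\norm\varphi_{L^2(\nu_h)}$. By \eqref{eq:G1},
\begin{equation}\label{eq:smoothing}
 [\heat_t\varphi]+t^{1/4}\norm{\nabla\heat_t\varphi}_2\le Ct^{-1/4}\norm\varphi_{L^2(\nu_t)}.
\end{equation}
Take $t=h$ and use $|w|_*\le C[w]$ in \eqref{eq:Sigma1-bound}.

\emph{Proof of \eqref{eq:R3}.}
Taylor's formula, \eqref{eq:G4} and the Hessian bound in \eqref{eq:Gamma2} give
\[
 |\Sigma(\wt\psi)-\Sigma_1(\heat_h\wt\psi)|\le Ch^2\En.
\]
On $K$ we have $\heat_h\wt\psi=\psi+\int_0^h\heat_t(\wt{\gen\psi}+\wt q+\Gamma\psi)\dd t$. We claim that each of the three functions $w=\heat_t\wt{\gen\psi}$, $\heat_t\wt q$, $\heat_t\Gamma\psi$ satisfies
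\begin{equation}\label{eq:pieces}
 |w|_*+h^{1/4}\norm{\nabla w}_2\le C(h/t)^{1/2}\En_\rho.
\end{equation}
For the third, this follows from \eqref{eq:smoothing} and \eqref{eq:Gamma2}. For the first two, the gradient bound follows from \eqref{eq:G1} and Lemma~\ref{lem:seminorm}(c), because
\begin{equation}\label{eq:star}
 |\gen\psi|_*+|q|_*\le C\En_\rho.
\end{equation}
Their seminorms are then bounded by Lemma~\ref{lem:seminorm}(a),(b), since \eqref{eq:domination} gives $[\heat_t\wt{\gen\psi}]\le C[\gen\psi]$ and $\norm{\nabla\heat_t\wt q}_1\le C\norm{\nabla q}_1$. Integrating \eqref{eq:pieces} in $t$ and using \eqref{eq:Sigma1-bound}, we find $|\Sigma_1(\heat_h\wt\psi-\psi)|\le Ch^2\En_\rho$.

It remains to estimate $\Sigma_1(\psi)$. By \eqref{eq:heat-integral}, \eqref{eq:laplacian} and $\nu(\gen\psi)=0$,
\[
 \nu(\eta_h\psi)=h\,\nu(q)+\int_0^h\bigl[\nu(\eta_t(\gen\psi+q))+\nu_t(\Gamma\psi)\bigr]\dd t.
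\]
As $\nu(q)=\Dir(U,\psi)$, the terms of order $h$ cancel in \eqref{eq:Sigma1}, and
\[
 \Sigma_1(\psi)=\int_0^h\bigl[\nu(\eta_t(\gen\psi+q))+\nu_t(\Gamma\psi)\bigr]\dd t
 -h\,\nu(\eta_hq)-h\,\E[\mathsf e\cdot v(Y)].
\]
Lemma~\ref{lem:seminorm}(d), \eqref{eq:star} and Lemma~\ref{lem:boundary} bound this by $Ch^2\En_\rho$.
\end{proof}

\section{Conclusion}

Near-linear accuracy for MYULA does not require a globally Lipschitz penalty. It is enough that the penalty be Lipschitz on an admissible domain, provided the step is critical and the last noise is omitted. For a truncated Gaussian, a step that is a fixed fraction smaller, or a noisy last step, gives a strictly worse exponent. Our proof uses that different faces of the domain meet at right angles. Domains such as the simplex and the $\ell_1$ ball remain open, as does the optimal dependence on the dimension under constraints.

\appendix

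\section{Trace, Heat and Score Estimates}\label{app:analytic}

\subsection{Traces}
\begin{proof}[Proof of Lemma~\ref{lem:trace}]
Let $w\ge0$ with $w,\nabla w\in L^1(\nu)$, and put
\[
 A_j(w):=\nu\bigl((|\nabla_jU|+d_j/r_j)w+|\nabla_jw|\bigr).
\]
For $0\le\sigma\le r_j/2$, apply the divergence theorem to $w\nu\NN_j$ on $K\cap\{s_j<-\sigma\}$. It gives $\int_{K\cap\{s_j=-\sigma\}}w\nu\dd S\le CA_j(w)$. On $\{s_j<-r_j/2\}$ we have $e^{s_j/\rho}\le2\rho/r_j$. By the coarea formula,
\[
 \int_{\partial_jK}w\nu\dd S+\rho^{-1}\nu(we^{s_j/\rho})\le CA_j(w).
\]
The choices $w=1$ and $w=\chi_i$ prove \eqref{eq:mass}, since $\sum_j|\nabla_jU|\le\sqrt k\Lambda\le1$ and $\nabla_j\chi_i=0$.

By Cauchy--Schwarz, $\sum_j\beta_jA_j(w)\le C\nu(w+|\nabla w|)$. By Green's formula,
\[
 \nu(w\Delta U)\le\nu(w+|\nabla w|)+\Lambda\int_{\partial K}w\nu\dd S\le C\nu(w+|\nabla w|).
\]
Replacing $w$ by $|w|^2$ proves \eqref{eq:trace} for $p=2$. Its left side is an integral against a positive measure, whose mass is at most $C$ by the case $w=1$. So the case $p=1$ follows from Cauchy--Schwarz.
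\end{proof}

\subsection{The folded heat flow}
\begin{proof}[Proof of Lemma~\ref{lem:heat}]
Fix $y$ in the interior of $K$ and let $p:=\nabla U(y)$. Convexity gives $\nu(z)\le\nu(y)e^{-p\cdot(z-y)}1_K(z)$. Let $\bar\Phi$ be the upper tail of the standard normal law. For every $x$,
\begin{align*}
 \nu_t(x)&\le\nu(y)\,e^{t|p|^2-p\cdot(x-y)}\,\mathbb P(x-2tp+\sqrt{2t}\,\xi\in K)\\
 &\le\nu(y)\,e^{t-p\cdot(x-y)}\prod_{j=1}^k\bar\Phi\Bigl(\frac{s_j(x)}{\sqrt{2t}}-\sqrt{2t}\,|p_j|\Bigr).
\end{align*}
In the second line, $K_j$ is enclosed in its supporting half-space at a boundary point nearest to $x_j$.

The density $F_\#\nu_t(y)$ is the sum of $\nu_t(x)/|\det DF(x)|$ over $x\in F^{-1}(y)$. The resulting upper bound factors over the blocks. Put $\alpha_j:=\sqrt{2t}(|p_j|+d_j/r_j)$ and $\sigma:=-s_j(y)/\sqrt{2t}$. In block $j$, one preimage is $y_j$ itself. There is at most one other, and it satisfies $\sigma':=s_j(x)/\sqrt{2t}\ge\sigma$ and $|x_j-y_j|\le2s_j(x)$. Using $J_j\ge e^{-4d_js_j/r_j}$, the $j$th factor is at most
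\[
 \bar\Phi(-\sigma-\alpha_j)+e^{4\alpha_j\sigma'}\bar\Phi(\sigma'-\alpha_j)
 \le\bar\Phi(-\sigma)+\bar\Phi(\sigma')+C\alpha_j\le1+C\alpha_j.
\]
Since $\sum_j\alpha_j\le C\sqrt t$, we get $\eta_t\le C\sqrt t$. As $\eta_t\ge-1$ and $\nu(\eta_t)=0$, also $\norm{\eta_t}_2^2\le2\nu(\eta_t^+)\le C\sqrt t$.

Now insert a weight $\chi_j^l$ with $l\in\{1,2\}$. It multiplies the first term of the $j$th factor by $\chi_j(y)^l$. The second term becomes at most
\[
 e^{(\sqrt2l+4)\sigma'}\bar\Phi(\sigma'-1)\le Ce^{-\sqrt2l\sigma'}\le C\chi_j(y)^l.
\]
At most two factors are changed in this way, which proves \eqref{eq:domination}.
\end{proof}

\subsection{The score}
\begin{proof}[Proof of Lemma~\ref{lem:score}]
Fix $x$, and let $Y$ have the density $p_x(y)\propto\nu(y)e^{-|y-x|^2/(4t)}$. Then $\nabla\log\nu_t(x)=\E[Y-x]/(2t)$. In the free block this equals $-\E\nabla_0U(Y)$, by integration by parts.

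For $j\ge1$, put $\mathsf S(w):=\int_{\partial_jK}wp_x\dd S$. If $E$ is a Lipschitz field with values in block $j$, the divergence theorem gives
\begin{equation}\label{eq:stein}
 \mathsf S(E\cdot\nn_j)=\E\Bigl[\Div E(Y)-E(Y)\cdot\nabla U(Y)-\frac{E(Y)\cdot(Y-x)}{2t}\Bigr].
\end{equation}
Constant fields give $\nabla_j\log\nu_t(x)=-\E\nabla_jU(Y)-\mathsf S(\nn_j)$. We use three more choices of $E$.

First take $E(y)=z(y):=y_j-(\Pi x)_j$. By convexity, $z\cdot\nn_j\ge0$ on $\partial_jK$ and $z\cdot(y-x)\ge|z|^2$ on $K$. Hence $\E|z|^2\le2t(d_j+\E|z|)$, so $\E|z|^2\le Ctd_j$.

Next take $E(y)=[e\cdot(\NN_j(y)-\NN_j(x))]\NN_j(y)$ for a unit vector $e$. Since $\NN_j(x)=\NN_j(\Pi x)$, we have $|E|\le C\min\{1,|z|/r_j\}$. Moreover, $|\Div E|\le Cd_j/r_j$ and $|y_j-x_j|\le|z|+s_j^+(x)$. So \eqref{eq:stein} gives
\[
 |\mathsf S(\nn_j)-\mathsf S(1)\NN_j(x)|\le C\beta_j\bigl(1+s_j^+(x)/\sqrt t\bigr).
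\]

Finally take $E=\chi_j\NN_j$, and put $\sigma:=(s_j(x)-s_j(Y))/\sqrt t$. Convexity gives $\nabla s_j(Y)\cdot(x-Y)\le\sqrt t\,\sigma$. Since $1+\sigma/2\le2e^\sigma$,
\[
 \mathsf S(1)\le C\beta_j+t^{-1/2}\E[\chi_j(Y)(1+\sigma/2)^+]\le C\beta_j+2t^{-1/2}\chi_j(x).
\]
The lemma follows with $\varsigma_j:=\min\{\mathsf S(1),2t^{-1/2}\chi_j(x)\}$.
\end{proof}

\section{Regularity of the Neumann Problem}\label{app:neumann}
\begin{proof}[Proof of Lemma~\ref{lem:neumann}]
Let $U_i$ be a mollification of $U+i\delta^2$, at a scale tending to zero so fast that the uniform error is at most $1/i$. Each $U_i$ is smooth and convex, with bounded Hessian. Since $U+\delta^2$ grows at least linearly, $e^{-U_i}\to e^{-U}1_K$ in $L^1(\R^d)$.

Let $\gen_i:=\Delta-\nabla U_i\cdot\nabla$ on $\R^d$. We use two standard facts \citep[Chapter~3]{BGL}. On the domain of $\gen_i$, the analogue of \eqref{eq:bochner} holds with equality. For $a>0$, the resolvent $(1-a\gen_i)^{-1}$ increases neither supremum norms nor Lipschitz constants.

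Take a bounded Lipschitz $\phi$ on $K$ and extend it to $\R^d$ with the same bounds. Along a subsequence, $\psi_i:=(1-a\gen_i)^{-1}\phi$ converges locally uniformly, and its gradient converges weak-$*$ in $L^\infty$. Pass to the limit in the weak equation with tests in $C_c^\infty(\R^d)$. These tests are dense in $H^1(\nu)$ because $K$ is convex. Thus the limit on $K$ is $\psi=(1-a\gen)^{-1}\phi$, and
\[
 \int|\gen_i\psi_i|^2e^{-U_i}=a^{-2}\int|\psi_i-\phi|^2e^{-U_i}\longrightarrow\int_K|\gen\psi|^2e^{-U}.
\]
On compact subsets of the interior of $K$, it follows that $\psi_i\to\psi$ weakly in $H^2$ and strongly in $H^1$. On such sets, $\nabla^2U_i\to\nabla^2U$ boundedly almost everywhere. Lower semicontinuity proves \eqref{eq:bochner} for $\psi$. Bounded Lipschitz functions are dense in $L^2(\nu)$, so \eqref{eq:bochner} extends to $D(\gen)$. Green's formula then identifies $\gen\psi$ and the boundary condition.

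The limit also shows that $(1-a\gen)^{-1}$ does not increase the Lipschitz constant of $\phi$. The same is true of $P_t=\lim_n(1-t\gen/n)^{-n}$. Apply this to $\min\{U,i\}$, which is bounded on $K$ and converges to $U$ in $L^2(\nu)$.
\end{proof}

\section{Truncation of the Smooth Component}\label{app:truncation}
\begin{proof}[Proof of Lemma~\ref{lem:truncation}]
The conjugate of $f_M$ is the restriction of $f^*$ to the ball of radius $M$, and it is $L_f^{-1}$-strongly convex. So $f_M$ is convex and $M$-Lipschitz, with $L_f$-Lipschitz gradient, and $f_M(x)-M|x|$ is bounded below. As $M>G$, the function $e^{-U}$ is integrable. The minimum defining $f_M(x)$ is attained at $y=x$ exactly when $|\nabla f(x)|\le M$. This gives the stated agreement with $f$, and $|\nabla f_M|=\min\{|\nabla f|,M\}$.

Let $\pi^\circ\propto e^{-f-g^0_\lambda}1_K$. Since $\lambda G^2\le hG^2\le1$, we have $|\pi^\circ/\pi-1|\le hG^2$ on $K$. The law $\pi$ has Poincar\'e constant at most $1/m$, so \eqref{eq:peyre} gives
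\begin{equation}\label{eq:smoothing-bias}
 \sqrt m\,W_2(\pi^\circ,\pi)\le2hG^2.
\end{equation}

\emph{Tails of the gradient.}
For a smooth strongly convex potential $\Psi$, the Brascamp--Lieb inequality \citep{BL} states that $\Var w\le\E[\nabla w\cdot(\nabla^2\Psi)^{-1}\nabla w]$ under the law proportional to $e^{-\Psi}$. Suppose that $0\preceq\nabla^2\varphi\preceq L_fI$ and that $\Psi-\varphi$ is convex. Then $\nabla^2\varphi(\nabla^2\Psi)^{-1}\nabla^2\varphi\preceq L_fI$, and therefore
\begin{equation}\label{eq:BL}
 \Var w(\nabla\varphi)\le L_f\,\E|(\nabla w)(\nabla\varphi)|^2
\end{equation}
for Lipschitz $w\in C^1(\R^d)$. Penalizing and mollifying as in Appendix~\ref{app:neumann}, with an extra term $|x|^2/i$, extends \eqref{eq:BL} to $\pi^\circ$ with $\varphi=f$ and to $\nu$ with $\varphi=f_M$.

Thus the law of $\nabla f$ under $\pi^\circ$ has Poincar\'e constant at most $L_f$. It follows that $|\nabla f|$ exceeds its mean by $\tau\sqrt{L_f}$ with probability at most $3e^{-\tau}$ \citep[Section~4.4]{BGL}. That mean is at most $2R$. For large $C_0$, we obtain
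\[
 \pi^\circ(\Omega^c)\le\epsilon_0:=(mh)^{24}.
\]

Split $\Omega^c$ into $\Omega_1:=\{|\nabla f|\ge M\}$ and the remainder $\Omega'$. Apply \eqref{eq:BL} under $\nu$ to a radial function $w$ that rises from $0$ to $1$ between the radii $M-\sqrt{L_f}$ and $M$, with slope at most $2/\sqrt{L_f}$. This gives $\nu(\Omega)\nu(\Omega_1)\le4\nu(\Omega')$. The densities $\nu$ and $\pi^\circ$ are proportional on $\Omega\cup\Omega'$, so $\nu(\Omega')/\nu(\Omega)\le2\epsilon_0$. Hence $\nu(\Omega^c)\le10\epsilon_0$, and the total variation distance between $\nu$ and $\pi^\circ$ is at most $10\epsilon_0$.

\emph{Moments.}
Let $\bar x$ be the mean of $\pi^\circ$, so that $\pi^\circ(|x-\bar x|^2)\le d/m$. The ball of radius $4\sqrt{d/m}$ about $\bar x$ has mass at least $2/3$ under both $\pi^\circ$ and $\nu$. Both laws are log-concave. By Borell's lemma \citep{Borell}, their mass outside the $\tau$-fold dilate of this ball is at most $Ce^{-c\tau}$. In particular, $|x-\bar x|$ has $L^8$ norm at most $C\sqrt{d/m}$ under both. A maximal coupling now gives
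\[
 \sqrt m\,W_2(\nu,\pi^\circ)\le C\sqrt d\,\epsilon_0^{1/4}\le Cdmh\le ChR^2.
\]
With \eqref{eq:smoothing-bias}, this proves the first estimate. Finally,
\[
 \norm{\nabla f}_{L^8(\nu)}\le C\bigl(R+L_f\sqrt{d/m}\bigr)\le\frac{CR}{mh}.
\]
H\"older's inequality gives $\norm{1_{\Omega^c}\nabla f}_{L^4(\nu)}\le CR\epsilon_0^{1/8}/(mh)=CR(mh)^2$.
\end{proof}

\phantomsection
\end{document}
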